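# How Much Can Balance Violations Cancel in GFlowNets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFlowNet) samples its target exactly when its flows are balanced. Silva et al. (2025) bounded the total variation error $\Delta$, from above and below, when a single surplus of flow disturbs a balanced network. We prove two-sided bounds for any number of violations, of any sign and size, on any acyclic state graph. The error lies between the weak $L^1$ norm and the $L^1$ norm of one statistic, essentially the root sum of squares of the relative imbalances along a trajectory, up to universal constants. For trajectories of length at most $h$, the two bounds are within a factor $O(\min\{h,\log(e/\Delta)\})$. We show that no bound based on the sizes of the violations has a gap of smaller order. On every tree, our upper bound is within a constant of the worst error compatible with those sizes. In contrast, every additive loss, including every weighted detailed balance loss, can misrank two samplers whose errors differ by a factor $\Omega(h)$.

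## 1 Introduction

GFlowNets (Bengio et al., 2021; 2023) build an object by walking through a directed acyclic graph (DAG). If the walk satisfies a balance condition on every edge, its endpoint follows the target $\pi=R/Z$, where $R$ is a reward and $Z$ its total mass. A trained model satisfies these conditions only approximately, so one needs to know how local violations translate into global error.

Silva et al. (2025, Theorem 1) answered this question for one violation. Suppose a surplus $\delta\ge0$ is sent through a state with terminal descendants $\mathcal D$. Then the total variation (TV) error $\Delta$ satisfies

$$
\frac{\delta}{Z+\delta}\big(1-\pi(\mathcal D)\big)\le\Delta\le\frac{\delta}{Z+\delta}\Big(1-\min_{x\in\mathcal D}\pi(x)\Big). \tag{1}
$$

Later work covers general violations, but with upper bounds only (Lei et al., 2026; Hu et al., 2026; Brunswic, 2026). Lower bounds are harder because violations can cancel. Outside the GFlowNet literature, the two-sided local estimates that we know of leave a quadratic gap (Kabanov et al., 1986), lose a factor linear in the horizon (Acciaio et al., 2025), or require independent steps (Avital et al., 2026; Smirnov, 2026).

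This paper determines how much cancellation is possible. We define the *accumulated imbalance* $W\in[0,1]$ of a trajectory and prove

$$
\tfrac18\sup_{\lambda>0}\lambda\,\mathbb P(W\ge\lambda)\;\le\;\Delta\;\le\;4\,\mathbb E W\;\le\;32\,\Delta\log(e/\Delta).
$$

Here $W$ is measured against the balanced network that shares the sampler's backward policy. On a tree, this is the only balanced network. No constant depends on the graph, the horizon, or the reward. Cancellation therefore saves at most a logarithmic factor, and we show that this factor can be saved. Table 1 lists the results. Appendix A discusses earlier work, and Appendix B contains the proofs.

**Table 1: Summary of results.**

| | |
|---|---|
| **Section 3** | |
| Exact range of the TV for any number of surpluses | Rem. 1 |
| Two-sided bounds for arbitrary violations | Thm. 1 |
| On-policy bounds for learned flows | Cor. 1 |
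| Additive losses misrank samplers by a factor $\Omega(h)$ | Prop. 1 |
| **Section 4** | |
| Optimality of the upper bound on every tree | Thm. 2 |
| Optimality of the lower bound and of the gap | Thm. 3 |

## 2 Background

**Notations.** A *state graph* is a finite DAG whose states are all reachable from an initial state $s_o$. Its sinks form the set $\mathcal X$ of terminal states. A state at which stopping is optional is modeled by giving it a terminal child. A *trajectory* $\tau$ is a path from $s_o$ to $\mathcal X$, and $h$ is the largest number of edges in a trajectory. The reward $R$ is positive on $\mathcal X$. We write $y_+=\max\{y,0\}$. For a random variable $W\in[0,1]$, let

$$
\|W\|_1=\mathbb EW,\qquad \|W\|_{1,\infty}=\sup_{0<\lambda\le1}\lambda\,\mathbb P(W\ge\lambda).
$$

**GFlowNets.** A forward policy gives each nonterminal state a positive distribution on its children. A backward policy gives each noninitial state a positive distribution on its parents. A *balanced network* $(p_F,p_B,F)$ satisfies $F|_{\mathcal X}=R$ and the detailed balance (DB) condition

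$$
F(s)p_F(s'|s)=F(s')p_B(s|s')=:F(s,s').
$$

Its trajectory law is $P(\tau)=\pi(x)p_B(\tau|x)$, where $x$ is the endpoint of $\tau$. Each $p_B$ determines exactly one balanced network, through the recursion $F(s)=\sum_{s'}F(s')p_B(s|s')$.

**Samplers.** A *sampler* is any forward policy $\tilde p_F$. We denote its trajectory law by $Q$, its terminal law by $\tilde p_T$, and its error by $\Delta=\mathrm{TV}(\tilde p_T,\pi)$. Its *reversal* is the backward policy $Q(s)\tilde p_F(s'|s)/Q(s')$, where $Q(s)$ is the probability of visiting $s$.

## 3 On the Cancellation of Errors in Flow Networks

We first consider violations that only add flow, and then remove all restrictions.

### 3.1 Two-sided bounds on the total variation

In the model behind (1), a surplus raises the total flow and is divided arbitrarily among the terminal descendants of a state. This model can be solved exactly for any number of surpluses.

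**Remark 1** (TV for many surpluses). Send surpluses $\delta_1,\dots,\delta_m\ge0$, with sum $\bar\delta$, through states whose terminal descendants are $\mathcal D_1,\dots,\mathcal D_m$. Thus $\tilde p_T=(R+\sum_i\delta_i\beta_i)/(Z+\bar\delta)$ for distributions $\beta_i$ on $\mathcal D_i$. As the $\beta_i$ vary, $(Z+\bar\delta)\Delta$ ranges over exactly the interval with endpoints

$$
\max_{I\subseteq\{1,\dots,m\}}\Big\{\sum_{i\in I}\delta_i-\bar\delta\,\pi\Big(\bigcup_{i\in I}\mathcal D_i\Big)\Big\}
\quad\text{and}\quad
\max_{A\subseteq\mathcal X}\Big\{\sum_{i:\,\mathcal D_i\cap A\ne\emptyset}\delta_i-\bar\delta\,\pi(A)\Big\}.
$$

The case $m=1$ is (1). The left endpoint can vanish, so reachability alone cannot locate $\Delta$ within any factor. We therefore look at the imbalance on each edge.

**Definition 1** (Accumulated imbalance). Fix a balanced network and a sampler. The *imbalance* and *relative imbalance* of an edge are

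$$
\delta(s,s')=F(s)\tilde p_F(s'|s)-F(s')p_B(s|s'),\qquad
v(s,s')=\frac{\delta(s,s')}{F(s,s')}=\frac{\tilde p_F(s'|s)}{p_F(s'|s)}-1 .
$$

A state is *imbalanced* if $\delta\neq0$ on one of its outgoing edges. Its *overflow* is $\kappa(s)=\sum_{s'}p_F(s'|s)(|v(s,s')|-1)_+$. The *accumulated imbalance* of $\tau$ is

$$
W(\tau)=\min\Big\{1,\ \Big(\sum_{e\in\tau}\min\{v(e)^2,1\}\Big)^{1/2}+\sum_{s\in\tau}\kappa(s)\Big\}. \tag{2}
$$

Norms and expectations of $W$ are taken under $P$.

Given the balanced network, $W$ is a nondecreasing function of the sizes $|\delta(e)|$. Imbalances no larger than the flow of their edge add in quadrature. Only the excess over that flow adds linearly.

**Theorem 1** (TV bounds for arbitrary violations). *Consider any state graph, reward, and sampler.*

*(i) For every balanced network,*

$$
\Delta\le\mathbb E\,[W+3W^2]\le4\|W\|_1. \tag{3}
$$

*(ii) For the balanced network whose backward policy is the sampler's reversal,*

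$$
\|W\|_{1,\infty}\le8\Delta
\qquad\text{and}\qquad
\|W\|_1\le8\Delta\min\{k,\log(e/\Delta)\}, \tag{4}
$$

*where $k\le h$ is the largest number of imbalanced states on a trajectory. The last expression is read as $0$ when $\Delta=0$.*

On a tree, (ii) imposes no restriction. On a general DAG, some choice of reference is necessary: a sampler can be exactly balanced for one backward policy and imbalanced for another.

**Illustration.** Suppose $|v|=a<1$ on every edge of a binary subtree of depth $n$ and target mass $\mu$, and $v=0$ elsewhere in the tree. Both norms of $W$ equal $\mu\min\{1,a\sqrt n\}$, so this is the order of $\Delta$. Summing one-step TV distances gives an upper bound of order $\mu an$. The Hellinger distance gives one of order $\sqrt\mu\min\{1,a\sqrt n\}$.

### 3.2 Application to GFlowNet training

**Learned flows.** Like (1), Theorem 1 compares a sampler with a balanced network, which is unknown during training. A learned flow can take its place. Let $\tilde F>0$ satisfy $\tilde F|_{\mathcal X}=R$, let $p_B$ be any backward policy, and put

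$$
\hat F(s)=\sum_{s'}\tilde F(s')p_B(s|s'),\qquad
\hat p(s'|s)=\frac{\tilde F(s')p_B(s|s')}{\hat F(s)},\qquad
\zeta=\sum_{s\notin\mathcal X}\frac{|\tilde F(s)-\hat F(s)|}{\tilde F(s_o)}.
$$

Define $\hat W$ by (2), now with $v=\hat p/\tilde p_F-1$ and $\kappa(s)=\sum_{s'}\tilde p_F(s'|s)(|v(s,s')|-1)_+$. Evaluating $\hat W(\tau)$ requires only the model's outputs at the states of $\tau$ and their children.

**Corollary 1** (On-policy bounds). *With expectations under $Q$, we have $\Delta\le\mathbb E[\hat W+3\hat W^2]+\zeta$. On a tree, we also have $\Delta\ge\frac18\|\hat W\|_{1,\infty}-\zeta$.*

**Weighted DB.** Silva et al. (2025) weight each term of the DB loss by a factor $\gamma(e)$ and ask how to choose $\gamma$. We show that no fixed choice makes the value of the loss track the error. Call a loss *additive* if it has the form

$$
\mathcal L(\tilde p_F)=\mathbb E_{\tau\sim\mu}\sum_{e\in\tau}\varphi_{\tau,e}(\delta(e)),\qquad\varphi_{\tau,e}(0)=0,
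$$

where $\mu$ is either a fixed law or the sampler's own law $Q$. This includes every weighted DB loss evaluated at the balanced flow $F$.

**Proposition 1** (Limitations of additive losses). *Let $n$ be a power of two. Consider the binary tree of depth $h=n+\log_2n$ with uniform reward. For every additive loss, there are two samplers whose losses satisfy $\mathcal L_1\le\mathcal L_2$, although $\Delta_1=1/4$ and $\Delta_2\le1/n$.*

By Theorem 1, $\|W_1\|_1\le\|W_2\|_1$ instead implies $\Delta_1\le32\Delta_2\log(e/\Delta_2)$ on every tree.

The statistic $W$ corresponds to weights that adapt to the trajectory. Write $w_t^2=\min\{v_t^2,1\}$ for the $t$-th edge and $S_t^2=\sum_{i\le t}w_i^2$. Since $S_t-S_{t-1}=w_t^2/(S_t+S_{t-1})$, we have $S_h\le\sum_tw_t^2/S_t\le2S_h$, with $0/0=0$. So each squared imbalance is weighted by the inverse of the imbalance accumulated so far.

## 4 Limits of Bounds Based on the Sizes of Violations

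We now show that each part of Theorem 1 is optimal. For the upper bound, this holds instance by instance.

**Theorem 2** (Optimality of the upper bound). *Fix any tree, reward, and sampler. Let $\Delta^\star$ be the supremum of the error over all samplers whose imbalances satisfy $|\delta'(e)|\le|\delta(e)|$ on every edge. Then*

$$
\tfrac1{40}\|W\|_1\le\Delta^\star\le4\|W\|_1 .
$$

*The left inequality is witnessed by a sampler that follows $\tilde p_F$ at some depths and $p_F$ at the others. Moreover, there are no constants $\theta<1$ and $C$ such that $\Delta\le\mathbb E[\theta W+CW^2]$ holds on all trees.*

Suppose sequences are generated from left to right, and $\pi$ and $\tilde p_T$ are product distributions. The error of the witness is then a TV distance between marginals, so it is at most $\Delta$. Hence $\|W\|_1/40\le\Delta\le4\|W\|_1$. This special case is a constant-factor formula of the type proved by Avital et al. (2026). The next result shows that no such formula extends to dependent steps.

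**Theorem 3** (Optimality of the lower bound and of the gap).

*(i) Let $\Lambda$ be any random variable with finitely many values in $(0,1]$. There are a tree, a reward, and a sampler such that $\Delta\le\frac12\|\Lambda\|_{1,\infty}$ and, under a suitable coupling, $\Lambda/12\le W\le\Lambda$.*

*(ii) Let $h\ge1$, $\varepsilon\in(0,1)$, and $n=\min\{h,1+\lfloor\log_2(1/\varepsilon)\rfloor\}$. On the binary tree of depth $h$ with uniform reward, there are two samplers with the same $|\delta(e)|$ on every edge and with*

$$
\varepsilon/2\le\Delta_1\le\varepsilon,\qquad\Delta_2\ge n\varepsilon/8 .
$$

By (i), the weak norm is the right lower bound, up to constants, whatever the distribution of $W$. By (ii), any upper and lower bounds computed from the balanced network and the sizes $|\delta(e)|$ must sometimes differ by a factor $\Omega(\min\{h,\log(e/\Delta)\})$. This matches Theorem 1. The first sampler in (ii) comes from a single surplus, so the perturbation studied in (1) already exhibits the largest possible order of cancellation.

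## 5 Conclusions, Limitations, and Broader Impact

**Conclusions.** The sizes of the balance violations determine a GFlowNet's error up to a factor of order $\min\{h,\log(e/\Delta)\}$, and in general no better. The accumulated imbalance attains this accuracy.

**Limitations.** On a general DAG, our lower bound refers to the sampler's reversal. For a prescribed backward policy, the upper bound can be loose because trajectories merge. Corollary 1 is informative only when $\zeta$ is small, and $\zeta$ is a sum over all states. Except for the coefficient of $W$ in (3), we do not claim that the constants are sharp. We report no experiments.

**Broader impact.** The results suggest $\hat W$ as a diagnostic and adaptive weights as an alternative to fixed ones. Whether such weights speed up training remains open.

## A Related works

**GFlowNets.** The closest result is (1). Lei et al. (2026) prove a similar estimate for added rewards. They also show that $\Delta\le1-e^{-2hc}$ when every DB log-ratio is at most $c$ in absolute value. Hu et al. (2026) bound the symmetric KL divergence by the square root of the expected loss, times occupancy and coverage factors. Brunswic (2026) bounds the TV by the $L^1$ norm of the flow-matching defect, and the term $\zeta$ in Corollary 1 is an estimate of that kind.

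**Total variation of sequential laws.** Kabanov et al. (1986) give lower and upper bounds that scale like the Hellinger process and its square root. Acciaio et al. (2025) show that the adapted TV, which is built from one-step distances, exceeds the TV by at most a factor linear in the horizon, and that this is sharp. For product measures, Smirnov (2026) and Avital et al. (2026) characterize the TV up to constants. The latter use a truncated root sum of squares, which is the closest precursor of $W$.

**Martingale inequalities.** Comparing a martingale with its square function is classical. Our lower bound is an analogue, for relative increments, of Burkholder's (1966) weak-type inequality. Our upper bound is an analogue of Davis's (1970) inequality. Lemma 1 is Osękowski's (2005) sharp first-moment inequality, written in the pathwise style of Beiglböck and Siorpaes (2015). We include its proof for completeness. Theorem 3 builds on the standard doubling martingale, Theorem 2 on a Khintchine-type argument, and Remark 1 on the duality of Strassen (1965). The weights $1/S_t$ are familiar from adaptive gradient methods (Duchi et al., 2011).

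## B Proofs

### B.1 Proof of Remark 1

By the variational formula for the TV,

$$
(Z+\bar\delta)\Delta=\max_{f\in[0,1]^{\mathcal X}}\Big\{\sum_i\delta_i\beta_i(f)-\bar\delta\,\pi(f)\Big\},
$$

and the maximum is attained at an indicator $f=\mathbf 1_A$. Maximizing over the $\beta_i$ for fixed $A$ gives the right endpoint.

By the minimax theorem, the minimum over the $\beta_i$ equals

$$
\max_f\Big\{\sum_i\delta_i\min_{\mathcal D_i}f-\bar\delta\,\pi(f)\Big\}=\max_f\int_0^1g(\{f>u\})\,du=\max_Ag(A),
$$

where $g(A)=\sum_{i:\mathcal D_i\subseteq A}\delta_i-\bar\delta\pi(A)$. Shrinking $A$ to the union of the $\mathcal D_i$ that it contains cannot decrease $g$. This gives the left endpoint. Intermediate values are attained by continuity. ∎

### B.2 Proof of Theorem 1

We need a deterministic inequality and a comparison of trajectory laws.

**Lemma 1** (Pathwise inequality). *For real numbers $d_1,d_2,\dots$, there are $H_t\in[0,1]$, each depending only on $d_1,\dots,d_{t-1}$, such that for every $n$,*

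$$
\Big(-\sum_{t\le n}d_t\Big)_+\le-\sum_{t\le n}H_td_t+\Big(\sum_{t\le n}d_t^2\Big)^{1/2}.
$$

*Proof.* Let $\rho(a)=\sqrt{2(1+a^2)}$ and $U(x,y)=\max_{|a|\le1}\{ax-y\rho(a)\}$ for $y\ge0$. Let $a$ be a maximizer at $(x,y)$, and put $y'=\sqrt{y^2+d^2}$. For $|b|\le1$, optimality gives $(b-a)x\le(b-a)y\rho'(a)$. Hence

$$
\begin{aligned}
b(x+d)-U(x,y)-ad&\le y\,\frac{\sqrt2\,(1+ab)}{\sqrt{1+a^2}}+(b-a)d\\
&\le y'\Big(\frac{2(1+ab)^2}{1+a^2}+(b-a)^2\Big)^{1/2}\le y'\rho(b).
\end{aligned}
$$

The second step is Cauchy–Schwarz. The third uses $1+a^2\le2$ and $(1+ab)^2+(b-a)^2=(1+a^2)(1+b^2)$.

Thus $U(x+d,y')\le U(x,y)+ad$. Iterate from $U(0,0)=0$ and use $U(x,y)\ge|x|-2y$. This gives $|\sum d_t|\le\sum a_td_t+2(\sum d_t^2)^{1/2}$, where $a_t\in[-1,1]$ depends only on earlier terms. Subtract $\sum d_t$, divide by two, and set $H_t=(1-a_t)/2$. ∎

**Lemma 2** (Trajectory laws). *Let $p,q$ be forward policies with trajectory laws $P,Q$, and let $T=\mathrm{TV}(P,Q)$. Define $v=q/p-1$, $\kappa$, $W$, and $k$ as in Section 3.1, with $(p,q)$ in place of $(p_F,\tilde p_F)$. Let $K=\sum_{s\in\tau}\kappa(s)$. Then, under $P$:*

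*(a) $T\le\mathbb E[W+3W^2]$;*

*(b) $\|W\|_{1,\infty}\le8T$ and $\mathbb E\min\{1,K\}\le8T$;*

*(c) $\|W\|_1\le8T\min\{k,\log(e/T)\}$.*

*Proof.* Let $v_t>-1$ be the value of $v$ on the $t$-th edge, with $v_t=0$ after termination. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ edges. Since $\mathbb E_{t-1}v_t=0$, the likelihood ratio $L_t=\prod_{i\le t}(1+v_i)$ is a martingale, and $T=\mathbb E(1-L_h)_+$. By Jensen's inequality, every stopping time $\sigma\le h$ satisfies

$$
\mathbb E(1-L_\sigma)_+\le T,\qquad\mathbb E|L_\sigma-1|\le2T. \tag{5}
$$

Put $w_t=\min\{v_t,1\}$. The overflow of the state left at step $t$ is

$$
\kappa_t=\mathbb E_{t-1}(|v_t|-1)_+=-\mathbb E_{t-1}w_t\in[0,1].
$$

Let $S_t=(\sum_{i\le t}w_i^2)^{1/2}$, $K_t=\sum_{i\le t}\kappa_i$, and $V_t=S_t+K_t$. Then $W=\min\{1,V_h\}$. Each first hitting time below is set to $h$ if the condition is never met.

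*Part (a).* Let $\sigma$ be the first $t$ with $V_t\ge3/5$. Apply Lemma 1 to $(w_t)$, and set $M=-\sum_{t\le\sigma}H_t(w_t+\kappa_t)$. Then $\mathbb EM=0$ and

$$
M+V_\sigma\ge\Big(-\sum_{t\le\sigma}w_t\Big)_+\ge0 .
$$

It suffices to show that $(1-L_h)_+\le M+W+3W^2$ on every trajectory. There are three cases.

- If $V_h<3/5$, then $\sigma=h$ and $v_t=w_t\in(-3/5,3/5)$. We have $\log(1+u)\ge u-u^2$ for $u\ge-3/5$: the difference has derivative $u(1+2u)/(1+u)$ and is nonnegative at $-3/5$ and at $0$. Therefore
$$(1-L_h)_+\le(-\log L_h)_+\le\Big(-\sum_tw_t\Big)_++S_h^2\le M+W+W^2.$$
- If $3/5\le V_h\le1$, then $M+W\ge M+V_\sigma\ge0$ and $3W^2\ge1$.
- If $V_h>1$, then $W=1$. The increments of $V$ are at most $2$, so $M\ge-V_\sigma\ge-13/5$. Hence $M+4\ge1$.

*Part (b).* Fix $\lambda\in(0,1]$. Put $c=\lambda/\sqrt2$ and $a=\lambda-c$, and let $\psi_b(x)=\int_0^{|x|}\min\{u,b\}\,du$. Write $x_t=L_t-1$, and let $\sigma$ be the first $t$ with $|x_t|\ge a$.

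For $t\le\sigma$ we have $|x_{t-1}|<a$. So $L_{t-1}\ge1/\sqrt2$, and the convex function $\psi_\lambda$ has second derivative $1$ within distance $c$ of $x_{t-1}$. Consequently,

$$
\psi_\lambda(x_t)-\psi_\lambda(x_{t-1})-\psi_\lambda'(x_{t-1})(x_t-x_{t-1})
\ge\psi_c(L_{t-1}v_t)\ge\psi_c(v_t/\sqrt2)=\tfrac12\psi_\lambda(v_t).
$$

Summing over $t\le\sigma$ and taking expectations gives

$$
\mathbb E\sum_{t\le\sigma}\psi_\lambda(v_t)\le2\,\mathbb E\psi_\lambda(x_\sigma). \tag{6}
$$

We use two elementary inequalities:

$$
\min\Big\{1,\frac{v^2}{\lambda^2}\Big\}+\frac2\lambda(|v|-1)_+\le\frac{2\psi_\lambda(v)}{\lambda^2},
\qquad
\mathbf 1_{\{|x|\ge a\}}+\frac{4\psi_\lambda(x)}{\lambda^2}\le\frac{4|x|}\lambda. \tag{7}
$$

The first is an equality for $|v|\le\lambda$. For $|v|>\lambda$, its right side is $1+2(|v|-\lambda)/\lambda$, and $\lambda\le1$. The second holds because $u\mapsto\lambda u-\psi_\lambda(u)$ is nondecreasing on $[0,\infty)$, vanishes at $0$, and equals $\lambda^2/4$ at $a$.

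Let $Y_t=\min\{1,S_t^2/\lambda^2\}+2K_t/\lambda$. We have $\mathbb EK_\sigma=\mathbb E\sum_{t\le\sigma}(|v_t|-1)_+$. So (6) and the first inequality in (7) give $\mathbb EY_\sigma\le4\lambda^{-2}\mathbb E\psi_\lambda(x_\sigma)$. If $|x_\sigma|<a$, then $\sigma=h$. Hence, by (7) and (5),

$$
\mathbb E\min\{1,Y_h\}\le\mathbb E\big[\mathbf 1_{\{|x_\sigma|\ge a\}}+Y_\sigma\big]\le\frac4\lambda\mathbb E|x_\sigma|\le\frac{8T}\lambda. \tag{8}
$$

Suppose $W\ge\lambda$, and put $z=K_h/\lambda$. Then $Y_h\ge(1-z)_+^2+2z\ge1$. So (8) yields $\mathbb P(W\ge\lambda)\le8T/\lambda$. Taking $\lambda=1$ in (8) also yields the bound on $K=K_h$.

*Part (c).* If $T=0$, then $p=q$ and $W=0$. Otherwise $k\ge1$, and (b) gives

$$
\mathbb EW\le T+\int_T^1\frac{8T}\lambda\,d\lambda\le8T\log(e/T).
$$

For the other bound, let $\sigma$ be the first $t$ with $L_t\le1/2$. By (5), $\mathbb P(\sigma<h)\le2T$. Also $W\le\mathbf 1_{\{\sigma<h\}}+\sum_{t\le\sigma}(|w_t|+\kappa_t)$ and $\mathbb E_{t-1}[|w_t|+\kappa_t]=\mathbb E_{t-1}|v_t|$. For $t\le\sigma$ we have $|v_t|\le2|L_t-L_{t-1}|$. Thus

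$$
\mathbb EW\le2T+2\,\mathbb E\sum_{t\le h}|L_t-L_{t-1}|.
$$

Let $t_j$ be the time of arrival at the $j$-th imbalanced state, or $h$ if there is none. The process $L$ changes only upon leaving an imbalanced state. So $L_{t_1}=1$, and the last sum equals $\sum_{j=1}^k|L_{t_{j+1}}-L_{t_j}|$. By (5), its expectation is at most $2T+4(k-1)T$. Hence $\mathbb EW\le8kT$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to $(p_F,\tilde p_F)$. Passing to terminal states cannot increase the TV, so $\Delta\le T$. This proves (i).

If $p_B$ is the sampler's reversal, telescoping gives $Q(\tau)=\tilde p_T(x)p_B(\tau|x)$. Since $P(\tau)=\pi(x)p_B(\tau|x)$, we get $T=\Delta$. This proves (ii). ∎

### B.3 Proof of Corollary 1

Let $\hat P$ be the trajectory law of $\hat p$, and let $P$ be the balanced law for $p_B$. For $\tau=(s_0,\dots,s_n)$, put

$$
B_t(\tau)=\prod_{i\le t}p_B(s_{i-1}|s_i)\prod_{i>t}\hat p(s_i|s_{i-1}).
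$$

By the definition of $\hat p$, we have $\tilde F(s_{t+1})B_{t+1}=\hat F(s_t)B_t$. Therefore

$$
\tilde F(s_o)\hat P(\tau)-ZP(\tau)=\sum_{t<n}\big(\tilde F(s_t)-\hat F(s_t)\big)B_t(\tau).
$$

For a fixed state $s$, the numbers $B_t(\tau)$ sum to one over the pairs $(\tau,t)$ with $s_t=s$. Hence $\sum_\tau|\hat P(\tau)-cP(\tau)|\le\zeta$ for $c=Z/\tilde F(s_o)$. This forces $|1-c|\le\zeta$, and so $\mathrm{TV}(\hat P,P)\le\zeta$.

Now apply Lemma 2 to $(\tilde p_F,\hat p)$ and use the triangle inequality. Finally, $\Delta\le\mathrm{TV}(Q,P)$, with equality on a tree. ∎

### B.4 Proof of Proposition 1

There are $n$ subtrees rooted at depth $\log_2n$. For $0\le i,j<n$, let $C_{ij}$ be the set of states at relative depth $j$ in subtree $i$. The $n$ *rows* $\bigcup_jC_{ij}$ and the $n$ *diagonals* $\bigcup_iC_{i,(i+r)\bmod n}$ are two partitions of the same set.

Given a set $B$ of states, define a random sampler as follows. At each $s\in B$, an independent fair coin selects the policy $(3/4,1/4)$ or $(1/4,3/4)$. Elsewhere the policy is uniform.

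The expected loss has the form $\sum_{s\in B}c(s)$, where $c(s)$ does not depend on $B$. For fixed $\mu$ this is immediate. For $\mu=Q$, write $Q(\tau)=P(\tau)\prod_{e\in\tau}(1+v(e))$. The factors are independent with mean one, so the term indexed by $(\tau,e)$ has expectation $P(\tau)\,\mathbb E[(1+v(e))\varphi_{\tau,e}(\delta(e))]$.

By averaging, some diagonal has expected loss at most that of some row. Fix the coins so that the diagonal's loss is at most its mean and the row's loss is at least its mean. Every trajectory meets the diagonal exactly once, so $|L_h-1|=1/2$ and $\Delta_1=1/4$. The row only redistributes mass within a subtree of mass $1/n$, so $\Delta_2\le1/n$. ∎

### B.5 Proof of Theorem 2

The upper bound follows from (3), since $W$ is nondecreasing in each $|\delta(e)|$.

For $I\subseteq\{1,\dots,h\}$, consider the sampler that uses $\tilde p_F$ at the steps in $I$ and $p_F$ at the others. On a tree this is a forward policy, and its imbalance on each edge is $\delta(e)$ or $0$. Its error is $\Delta_I=\frac12\mathbb E|L_I-1|$, where $L_I=\exp\sum_{t\in I}r_t$ and $r_t=\log(1+v_t)$.

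Fix a trajectory with $r\neq0$, and draw $I$ uniformly. The function $g(y)=1-e^{-|y|}$ is even, subadditive, and at most $|e^y-1|$. Thus

$$
|L_I-1|+|L_{I^c}-1|\ge g\Big(\sum_t\epsilon_tr_t\Big),
$$

where the $\epsilon_t$ are independent uniform signs. The variable $\xi=|\sum_t\epsilon_tr_t|/\|r\|_2$ has second moment $1$ and fourth moment at most $3$. Since $g$ is increasing and concave on $[0,\infty)$,

$$
g(\|r\|_2\,\xi)\ge g(\|r\|_2)\min\{1,\xi\}\ge g(\|r\|_2)\,(\xi^2-\xi^4/4).
$$

Moreover $|r_t|\ge|w_t|\log2$, so $g(\|r\|_2)\ge1-2^{-S_h}\ge\frac12\min\{1,S_h\}$. Averaging over $I$ gives $2\,\mathbb E_I|L_I-1|\ge\frac18\min\{1,S_h\}$, which also holds when $r=0$.

Averaging over trajectories now gives $\mathbb E\min\{1,S_h\}\le32\max_I\Delta_I$. By Lemma 2(b), $\mathbb E\min\{1,K\}\le8\Delta\le8\max_I\Delta_I$. Adding the two bounds proves $\|W\|_1\le40\max_I\Delta_I$.

For the last claim, let $n\ge2$, $a=n^{-3}$, $b=n^{-1}$, and $\eta=a/(a+b)\le n^{-2}$. Take a path with $n$ edges, and attach an exit leaf to each of its nonterminal states. Give each exit edge $p_F=\eta$ and $v=b$. Give each path edge $p_F=1-\eta$ and $v=-a$. This defines a sampler because $\eta b=(1-\eta)a$. Let $R$ be the terminal law of $p_F$.

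The leaf at the end of the path shows that

$$
\Delta\ge(1-\eta)^n\big(1-(1-a)^n\big)=(1-o(1))\,n^{-2}.
$$

On the other hand, $W\le a\sqrt n+b\,\mathbf 1_{\{\text{exit}\}}\le2/n$ and $\mathbb P(\text{exit})\le1/n$. So $\mathbb EW\le(1+o(1))n^{-2}$ and $\mathbb EW^2=o(n^{-2})$. Letting $n\to\infty$ forces $\theta\ge1$. ∎

### B.6 Proof of Theorem 3

On a tree, a positive terminal law determines a sampler. Its relative imbalances satisfy $1+v(s,s')=\ell(s')/\ell(s)$, where $\ell(s)=Q(s)/P(s)$.

*Part (i).* Round $\Lambda$ down to a power of two. Let the rounded variable take the values $\lambda_1<\dots<\lambda_n$ with probabilities $\nu_i>0$. Let $u_1<\dots<u_r$ be the distinct values among the products $\lambda_i\nu_i$, and let $u_0=0$. Put $\alpha_j=u_j-u_{j-1}$ and $J_j=\{i:\lambda_i\nu_i\ge u_j\}$. Then

$$
\sum_{j:\,i\in J_j}\frac{\alpha_j}{\lambda_i}=\nu_i,\qquad\sum_j\alpha_j=u_r\le\|\Lambda\|_{1,\infty}. \tag{9}
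$$

For each $j$, attach to the root a branch consisting of a path of states $s_i$, $i\in J_j$, in increasing order of $i$. Give each $s_i$ a leaf of reward $\alpha_j/\lambda_i$. Split the last leaf into two leaves of equal reward, and call one of them $x_j$. By (9), $Z=1$.

Fix a branch $j$. Consecutive values $\lambda_i$ differ by a factor of at least two, so $F(s_i)\in[\alpha_j/\lambda_i,\,2\alpha_j/\lambda_i]$. Hence

$$
y_i:=\frac{\alpha_j}{2F(s_i)}\in[\lambda_i/4,\ \lambda_i/2].
$$

The $y_i$ increase along the path. Let $\varepsilon_j\le1/2$ be the first of them. Define $\tilde p_T$ on this branch by multiplying $\pi$ by $1-\varepsilon_j$ and adding mass $\alpha_j/2$ at $x_j$. This preserves the mass of the branch. By (9), $\Delta\le\sum_j\alpha_j/2\le\frac12\|\Lambda\|_{1,\infty}$.

On the path, $\ell(s_i)=1-\varepsilon_j+y_i\in[1,3/2]$. At a leaf attached to $s_i$, we have $\ell=\ell(s_i)\pm y_i$. So the last edge of a trajectory ending there has $|v|\in[2y_i/3,\,y_i]$. The earlier edges have $v\ge0$, with sum at most $y_i$. All overflows vanish, and therefore

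$$
\lambda_i/6\le2y_i/3\le W\le\sqrt2\,y_i\le\lambda_i .
$$

By (9), the index $i$ has law $\nu$ under $P$. Rounding loses at most a factor of two, which gives the coupling.

*Part (ii).* Fix a path $s_0,\dots,s_n$ from the root. The first sampler has law $(1-\varepsilon)P+\varepsilon P(\cdot\mid s_n\in\tau)$. It corresponds to a single surplus $Z\varepsilon/(1-\varepsilon)$ sent through $s_n$. Its error is $\Delta_1=\varepsilon(1-2^{-n})$.

For $i<n$ we have $\ell(s_i)=1-\varepsilon+\varepsilon2^i\le2$. The two edges leaving $s_i$ have $v=\pm a_i$, where

$$
a_i=\varepsilon2^i/\ell(s_i)\in[\varepsilon2^{i-1},1).
$$

All other edges have $v=0$.

The second sampler has the same values $a_i$, with signs chosen successively for $i=0,\dots,n-1$. If its likelihood ratio at $s_i$ is at least $1$, assign $+a_i$ to the edge leaving the path. Otherwise assign $-a_i$ to that edge. The edge along the path receives the opposite sign.

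A trajectory leaves the path at $s_i$ with $P$-probability $2^{-i-1}$, and it then satisfies $|L_h-1|\ge a_i$. Consequently,

$$
\Delta_2\ge\frac12\sum_{i<n}2^{-i-1}\,\varepsilon2^{i-1}=\frac{n\varepsilon}8.\qquad∎
$$
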